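# The Matroid Intersection Cover Problem for Large Cover Numbers

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many common independent sets are needed to cover the ground set of $k\ge 2$ arbitrary matroids, each of which can be covered by $\alpha$ independent sets. The best known general bound is $k(\alpha-1)+1$. We give a deterministic polynomial-time algorithm that uses $(k-1)\alpha+O(k\alpha^{3/4}\log^{1/4}(kr))$ sets, where $r$ is the largest rank. This is $(k-1+o(1))\alpha$ when $\alpha$ grows faster than $k^4\log(kr)$, and the coefficient $k-1$ is optimal whenever $k-1$ is a prime power. We also prove a nonconstructive bound with no dependence on the rank. For fixed $k$ and $\alpha\to\infty$, there is a cover by $(k-1+c_k+o(1))\alpha$ sets, where $c_k\le 3/4$ and $c_k=O(k^{-1/3})$.

Keywords: Set Cover, Matroid Intersection, Matroid Coloring, Approximation

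## 1. Introduction

The **cover number** $\alpha(M)$ of a set system $M=(X,\mathcal I)$ is the least number of members of $\mathcal I$ whose union is $X$. Im, Moseley and Pruhs [17] studied the approximability of the following case of set cover.

> **Matroid Intersection Cover Problem:** We are given loopless matroids $M_i=(X,\mathcal I_i)$, $i\in[k]$, through independence oracles. The task is to cover $X$ with as few sets from $\bigcap_i\mathcal I_i$ as possible.

Throughout, $k\ge2$, $\alpha_i=\alpha(M_i)$, $\alpha^*=\max_i\alpha_i$, and $r^*$ is the largest rank of the $M_i$. The optimum, denoted OPT, is at least $\alpha^*$. We ask by what factor it can exceed $\alpha^*$ when $\alpha^*$ is large, and whether an efficient algorithm can attain that factor.

### 1.1. Background

For partition matroids, greedy coloring uses at most $1+\sum_i(\alpha_i-1)$ sets. The main covering theorem of [17] transfers this bound to matroids that can be approximated by partition matroids. It yields approximation ratio $O(k)$ for graphic, laminar and transversal matroids, and $k18^k$ for gammoids.

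For arbitrary matroids, topological arguments gave $2\alpha^*$ for $k=2$ [2] and $(2k-1)\alpha^*$ in general [3]. Polynomial-time algorithms followed for one arbitrary matroid together with partition matroids [9], and then for arbitrary matroids with $k(k-1)\alpha^*$ sets [8].

The greedy bound has now been reached in full generality. Aharoni, Berger, Joó, Kotlar and Ziv [4] proved it nonconstructively. Arndt, Geelen and Swamy [7] gave an algorithm when all but one of the matroids are representable, and Bérczi, Chandrasekaran, Chekuri, Liu and Ravi [11] gave one for all matroids.

**Theorem 1** ([4, 11]). *A cover of size at most $1+\sum_i(\alpha_i-1)$ exists and can be found in deterministic polynomial time.*

It is conjectured in [4] that the bound can be lowered to $(k-1)\alpha^*$. (For $k=2$ an additive term is known to be necessary.) The following standard example shows that the coefficient cannot be smaller when $k-1$ is a prime power. Take $t$ copies of every point of an affine plane of order $k-1$, and let the $k$ parallel classes of lines define partition matroids. Then $\alpha^*=(k-1)t$. Any two elements conflict, so $\mathrm{OPT}=(k-1)^2t$.

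### 1.2. Our Results

Our main result, proved in Section 4, attains the conjectured coefficient for arbitrary matroids once $\alpha^*$ is large compared with $k^4\log(kr^*)$.

**Theorem 2.** *There is a deterministic polynomial-time algorithm that computes a cover of size at most*
$$(k-1)\alpha^*+O\!\left(k\,(\alpha^*)^{3/4}\log^{1/4}(kr^*)\right).$$
*The implied constant is absolute, and $k$ may be part of the input.*

Since $\alpha^*\le\mathrm{OPT}$, we obtain the following.

**Corollary 3.** *There is an absolute constant $C$ such that, for every $\varepsilon>0$, this algorithm has approximation ratio $k-1+\varepsilon$ on instances with $\mathrm{OPT}\ge Ck^4\varepsilon^{-4}\log(kr^*)$.*

The algorithm removes one common independent set at a time, guided by a potential that measures the densities of the uncovered elements. A large independent set may barely change these densities. We therefore first compute an evenly spread set of candidates, on which the progress has a linear lower bound, and then solve a weighted problem among the candidates.

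Theorem 2 gives nothing new if $\alpha^*$ is a large constant and the rank is unbounded. Section 5 treats that range by a different method.

**Theorem 4.** *There are numbers $c_k\le\frac12+\frac1{4k-4}$ with $c_k=O(k^{-1/3})$ for which the following holds. For every $k\ge2$ and $\varepsilon>0$ there is a constant $K(k,\varepsilon)$ such that every instance with $k$ matroids satisfies*
$$\mathrm{OPT}\le(k-1+c_k+\varepsilon)\alpha^*+K(k,\varepsilon).$$

We do not claim an efficient algorithm for Theorem 4. Both of our bounds depend on the $\alpha_i$ only through $\alpha^*$. They improve on Theorem 1 when the $\alpha_i$ are large and nearly equal, which is the case that determines its ratio $k$.

## 2. Related Results

For two matroids, Arndt et al. [8] gave a randomized algorithm using $(1+\varepsilon)\alpha^*$ sets when $\alpha^*=\Omega(\varepsilon^{-5}\log|X|)$. Theorem 2 extends this to every $k$ and is deterministic. For general $k$, Adamczyk et al. [1] obtained $O(k)\alpha^*$ sets under a logarithmic lower bound on $\alpha^*$. Like them, we cover most elements first and finish with a cruder algorithm.

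For partition matroids the problem is edge coloring of $k$-partite hypergraphs. The conjecture of Alon and Kim [5], recently proved by Qiao, Lu and Song [20], gives $(k-1+1/k+o(1))\alpha^*$ colors for fixed $k$, regardless of the size of the instance. For that class this is stronger than Theorem 4, whose point is that the matroids are arbitrary.

The coefficient $k-1$ comes from fractional matchings in $k$-partite hypergraphs [15, 12]. For weighted intersection of arbitrary matroids, Linhares et al. [18] proved that the natural linear program has integrality gap $2$ when $k=3$. Cong and Zhao [13] proved the upper bound $k-1+1/k$ with a local ratio algorithm. We need the constant $k-1$, and so give a full proof of the statement that we use (Lemma 6). It combines the element ordering of Chan and Lau [12] with the local ratio thresholds of Garg, Jordan and Svensson [16].

Our rounding arguments combine the counting method of Beck and Fiala [10] with the iterative refinement of [18]. Exponential potentials are standard in packing and covering [19]. The function $h$ in Section 5 extends the selection probability $x_e/(k-(k-1)x_e)$ that Anegg, Angelidakis and Zenklusen [6] obtained for hypergraph matchings.

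## 3. Rounding with Chain Decompositions

For a matroid $M$, let $r_M$ be its rank function, $r(M)$ its rank, $P(M)=\{y\ge0: y(S)\le r_M(S)\text{ for all }S\}$, and $B(M)$ its base polytope. If $y\in\tau P(M)$, a set $S$ is *tight* when $y(S)=\tau r_M(S)$. A subset is *nontrivial* if it is nonempty and proper.

A *chain decomposition* of $M$ is given by a chain $\emptyset=S_0\subsetneq\dots\subsetneq S_t$ that ends at the ground set. Its *pieces* are the minors $(M|S_j)/S_{j-1}$. We use the same letter for a piece and its ground set, and we regard pieces of different matroids as distinct. *Splitting* a piece $C$ at $S$ replaces it by $C|S$ and $C/S$. We use the following standard facts [21, 14].

- **(P1)** Let $t$ be a positive integer. A set $S$ can be covered by $t$ independent sets if and only if $\mathbf 1_S\in tP(M)$. It contains $t$ disjoint bases if and only if $|S\setminus T|\ge t(r(M)-r_M(T))$ for all $T\subseteq S$.
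- **(P2)** A union of independent sets (bases), one from each piece, is independent (a base) in $M$. Hence $r_M(S)\ge\sum_Cr_C(S\cap C)$, and a vector that lies in $\tau P(C)$ on every piece lies in $\tau P(M)$.
- **(P3)** Membership in $\tau P(C)$, or in $\tau B(C)$, passes to both new pieces when $C$ is split at a tight set.
- **(P4)** If $M$ is loopless and $y>0$, there is a chain decomposition in which $y\in\rho_CB(C)$ on each piece and the densities $\rho_C$ decrease along the chain. This is the *principal partition*. The largest density is the least $\tau$ with $y\in\tau P(M)$.

Principal partitions, tight sets, and optimal vertices of the linear programs below can be computed in polynomial time by submodular minimization and the ellipsoid method.

**Lemma 5.** *Let $y\in[0,1]^U$ and $w\in\mathbb R^U$ be rational. Consider a list of matroids on subsets of $U$, with each element in at most $d$ of them. For each listed matroid $C$, let $z^C$ be the restriction to $C$ of either $y$ or $\mathbf 1-y$, and suppose that $z^C\in\tau_CB(C)$.*

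*In polynomial time we can find $F\subseteq U$ with $w(F)\ge w\cdot y$ such that, for every $C$, the corresponding set $C\cap F$ or $C\setminus F$ can be covered by $\lceil\tau_C\rceil+d$ independent sets of $C$ and contains at least $\lfloor\tau_C\rfloor-d$ disjoint bases of $C$.*

*Proof.* Maintain a chain decomposition of each $C$, initially trivial, and require $z^C\in\tau_CB(D)$ on each of its pieces $D$. Repeat the following while $y$ is not integral. Fix all integral coordinates. Release every piece that has at most $d$ fractional coordinates, that is, drop its constraint. Move $y$ to a vertex of the remaining system in $[0,1]^U$ that maximizes $w\cdot y$. If an unreleased piece has a nontrivial tight set, split it there.

Every round produces a split or a new integral coordinate. Otherwise the fractional coordinates of the vertex would be determined by one equation per unreleased piece. Each such piece has more than $d$ of these coordinates, so there are too few equations. The process thus ends after $O(d|U|)$ rounds with $y=\mathbf 1_F$, and $w\cdot y$ never decreases.

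Consider a piece $D$ when it is released, or at the end if it is never released. Let $Z_1$ be the set on which $z^C$ equals $1$, and let $Z$ be the support of $z^C$ in $D$. The final set in $D$ lies between $Z_1$ and $Z$, and $Z\setminus Z_1$ consists of at most $d$ non-loops. By (P1), $Z_1$ can be covered by $\lceil\tau_C\rceil$ independent sets. For $T\subseteq Z$ we have
$$|Z\setminus T|\ge z^C(D)-z^C(T)\ge\tau_C(r(D)-r_D(T)),$$
so $Z$ contains $\lfloor\tau_C\rfloor$ disjoint bases. Both claims therefore hold in $D$, and (P2) gives them in $C$. □

## 4. Covering in Polynomial Time

In this section we prove Theorem 2.

### 4.1. Finding a Heavy Common Independent Set

**Lemma 6.** *Suppose that $F\subseteq X$ can be covered by $s$ independent sets in each $M_i$, and let $w\ge0$ be rational. In polynomial time we can find a common independent set $I\subseteq F$ with $w(I)\ge w(F)/((k-1)s)$.*

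*Proof.* Let $x$ be a vertex of $\bigcap_iP(M_i|F)$ that maximizes $w\cdot x$, and let $Z$ be its support. Then $w\cdot x\ge w(F)/s$. Split each $M_i|Z$ until no piece has a nontrivial tight set. Let $N_i$ be the direct sum of its pieces, with rank function $r_i$. This matroid is loopless, and its independent sets are independent in $M_i$.

*Ordering the elements.* If a nonzero vector on $Z$ summed to zero on every piece, we could perturb $x$ along it in both directions. So the incidence matrix of pieces and elements has independent columns. Its rows for $N_1$ have the same sum as its rows for $N_2$. Hence every nonempty $Y\subseteq Z$ meets more than $|Y|$ pieces, and one of these contains at most $k-1$ elements of $Y$.

Starting with $Y=Z$, repeatedly choose such a piece and remove from $Y$ its remaining element of largest value. This orders $Z$ as $e_1,\dots,e_n$. Write $x_j=x(e_j)$, and let $\mu_{ij}$ be the total value of those $e_l$, $l\ge j$, that lie in the same piece of $N_i$ as $e_j$. For every $j$ some $\mu_{ij}$ is at most $(k-1)x_j$, so
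$$\sum_i\min\{1,\mu_{ij}\}\le(k-1)+(k-1)x_j.\tag{1}$$

*Thresholds.* For $j=1,\dots,n$ we define weights $w_{ij}$ and sets $S_{ij}(\theta)=\{e_l:l\le j,\ w_{il}>\theta\}$. Let $t_{ij}$ be the least $\theta\ge0$ for which $S_{i,j-1}(\theta)$ does not span $e_j$ in $N_i$. Put
$$g_j=\max\Big\{0,\ w(e_j)-\sum_it_{ij}\Big\},\qquad w_{ij}=t_{ij}+g_j,\qquad G=\sum_jg_j.$$
For $I\subseteq\{e_{j+1},\dots,e_n\}$ let
$$\phi_{ij}(I)=\int_0^\infty\big(r_i(S_{ij}(\theta)\cup I)-r_i(I)\big)\,d\theta.$$
The difference $a_i=\phi_{ij}(I)-\phi_{i,j-1}(I)$ is the measure of those $\theta\in[0,w_{ij})$ for which $S_{i,j-1}(\theta)\cup I$ does not span $e_j$. Thus $0\le a_i\le g_j$, and $a_i=g_j$ if $I=\emptyset$. In particular,
$$\int_0^\infty r_i(S_{in}(\theta))\,d\theta=\sum_jg_j.\tag{2}$$
This derivation of (2) is valid for any nonnegative numbers $g_j$, and also within a single piece.

*Finding $I$ with $w(I)\ge G$.* Start with $I=\emptyset$ and scan $j=n,\dots,1$. Add $e_j$ to $I$ exactly when all the $a_i$ are positive. We claim that
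$$V=w(I)+\sum_i\phi_{ij}(I)-(k-1)\sum_{l\le j}g_l$$
does not decrease when we pass from $j$ to $j-1$.

If some $a_i$ is zero, the change is $(k-1)g_j-\sum_ia_i\ge0$. Otherwise $g_j>0$, and in no $N_i$ is $e_j$ spanned by $S_{i,j-1}(\theta)\cup I$ for any $\theta\ge w_{ij}$. So $I+e_j$ is a common independent set, and comparing integrands gives $\phi_{i,j-1}(I+e_j)=\phi_{ij}(I)-w_{ij}$. The change in $V$ is then $w(e_j)-\sum_iw_{ij}+(k-1)g_j=0$. Initially $V=G$ by (2), and finally $V=w(I)$.

*Bounding $w\cdot x$.* We claim that every piece $C$ of $N_i$ satisfies
$$\sum_{e_j\in C}x_jw_{ij}\le\sum_{e_j\in C}g_j\min\{1,\mu_{ij}\}.\tag{3}$$
In this paragraph all indices range over $C$. Let $q$ be the first index with $\mu_{iq}\le1$. Define $w'_j$ by the same threshold recursion as $w_{ij}$, but with $g_j$ replaced by $0$ for $j\ge q$. Since $x\in P(C)$ on $C$, identity (2) gives
$$\sum_jx_jw'_j=\int_0^\infty x(\{e_j:w'_j>\theta\})\,d\theta\le\sum_{j<q}g_j.$$
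Raising all earlier weights by at most some amount raises a threshold by at most that amount. By induction, $w_{ij}\le w'_j+\sum_{q\le l\le j}g_l$. Multiplying by $x_j$ and summing proves (3).

Finally, $w(e_j)\le\sum_iw_{ij}-(k-1)g_j$. By (3) and (1),
$$w\cdot x\le\sum_jg_j\Big(\sum_i\min\{1,\mu_{ij}\}-(k-1)x_j\Big)\le(k-1)G\le(k-1)w(I).\qquad\square$$

### 4.2. Reducing the Densities

Let $\ell=\lceil\log_2(kr^*)\rceil$ and $m=\lfloor(\alpha^*/\ell)^{1/4}\rfloor$. If $m<k$, then $k(\alpha^*)^{3/4}\ell^{1/4}>\alpha^*$ and Theorem 1 already gives Theorem 2. So assume $m\ge k$, and set
$$s=2k(m+1),\qquad\eta=\frac1{m(s+2)},\qquad\lambda=1+\eta,\qquad\Lambda=\frac\ell\eta.$$
Then $\lambda^\Lambda\ge kr^*$ and $\lambda^{-s-2}\ge1-1/m$.

For a set $U$ of uncovered elements, define
$$\nu_{ij}(U)=\max_{S\subseteq U}\big(|S|-j\,r_{M_i}(S)\big),\qquad\Phi(U)=\sum_{i=1}^k\sum_{j\in\mathbb Z}\lambda^j\nu_{ij}(U).$$
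Take the principal partition of each $M_i|U$ for the all-ones vector. Let $D=D(U)$ be the largest density that occurs, and let $Z=\sum_Cr(C)\lambda^{\rho_C}$, summed over the pieces of all $k$ partitions.

By (P2) and (P4), $\nu_{ij}(U)=\sum_Cr(C)\max\{0,\rho_C-j\}$, summed over the pieces of $M_i|U$. The function $\rho\mapsto\sum_j\lambda^j\max\{0,\rho-j\}$ equals $\lambda^{\rho+1}/\eta^2$ at integers and is linear between them. Therefore
$$\lambda Z/\eta^2\le\Phi(U)\le\lambda^2Z/\eta^2,\qquad\lambda^D\le Z\le\lambda^{D+\Lambda}.\tag{4}$$

**Lemma 7.** *If $D(U)\ge m\Lambda$, we can find in polynomial time a common independent set $I\subseteq U$ with*
$$\Phi(U\setminus I)\le\Big(1-\frac{(1-1/m)^3\eta}{k-1}\Big)\Phi(U).$$

*Proof.* Let $\rho_i(e)$ be the density of the piece of $M_i|U$ that contains $e$, and put
$$w(e)=\sum_i\ \sum_{j\le\rho_i(e)-s}\lambda^j\ \ge\ \frac1\eta\sum_i\lambda^{\rho_i(e)-s}.$$
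These geometric series are rationals of polynomial size. Let $p=2km/D\le1$. Apply Lemma 5 to $y=p\mathbf 1$ with $d=2k$, listing each piece $C$ twice: for $y$ with $\tau_C=p\rho_C$, and for $\mathbf 1-y$ with $\tau_C=(1-p)\rho_C$. As $p\rho_C\le2km$, the resulting set $F$ has three properties:

- $w(F)\ge p\,w(U)$.
- $F$ can be covered by $s$ independent sets in each $M_i$.
- $C\setminus F$ contains $j$ disjoint bases of $C$ for every integer $1\le j\le\rho_C-s$.

Let $I\subseteq F$ be given by Lemma 6. We claim that
$$\nu_{ij}(U\setminus I)\le\nu_{ij}(U)-|\{e\in I:\rho_i(e)\ge j+s\}|.\tag{5}$$
For $j\le0$ the maximum defining $\nu_{ij}$ is attained by the whole set, and (5) is clear. For $j\ge1$ and $S\subseteq U\setminus I$, (P2) gives
$$|S|-j\,r_{M_i}(S)\le\sum_C\big(|S\cap C|-j\,r_C(S\cap C)\big).$$
Each term is at most $r(C)\max\{0,\rho_C-j\}$. If $\rho_C\ge j+s$, then $C\setminus I$ contains $j$ disjoint bases. By (P1), the term is then at most $|C\setminus I|-j\,r(C)=r(C)(\rho_C-j)-|C\cap I|$. This proves (5), and summing it gives $\Phi(U)-\Phi(U\setminus I)\ge w(I)$.

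The ranks of all pieces sum to at most $kr^*$. Convexity of $z\log z$ therefore gives
$$\sum_Cr(C)\rho_C\lambda^{\rho_C}\ge Z\log_\lambda\frac Z{kr^*}\ge Z(D-\Lambda).$$
Since $|C|=r(C)\rho_C$, we get $w(U)\ge\lambda^{-s}Z(D-\Lambda)/\eta$. By Lemma 6 and (4),
$$\frac{w(I)}{\Phi(U)}\ge\frac\eta{k-1}\cdot\frac{2km}s\cdot\lambda^{-s-2}\cdot\Big(1-\frac\Lambda D\Big).$$
Each of the last three factors is at least $1-1/m$. □

*Proof of Theorem 2.* Start with $U=X$, and remove sets given by Lemma 7 while $D(U)\ge m\Lambda$. Cover the remainder with at most $km\Lambda$ sets by Theorem 1.

If no set is removed, then $\alpha^*\le m\Lambda$ and Theorem 1 uses at most $(k-1)\alpha^*+m\Lambda$ sets. Suppose that $t\ge1$ sets are removed. By (4), the potential starts at no more than $\lambda^{\alpha^*+\Lambda+2}/\eta^2$, and it is at least $\lambda^{m\Lambda+1}/\eta^2$ before the last removal. As $\ln\lambda\le\eta$,
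$$t\le1+\frac{(k-1)(\alpha^*+\Lambda+1-m\Lambda)}{(1-1/m)^3}\le(k-1)(\alpha^*-m\Lambda)+O(k\alpha^*/m+k\Lambda).$$
In both cases the cover has size at most $(k-1)\alpha^*+O(k\alpha^*/m+m\Lambda)$. Finally, $m\Lambda=O(km^3\ell)=O(k\alpha^*/m)$ and $\alpha^*/m=O((\alpha^*)^{3/4}\ell^{1/4})$. □

## 5. Covering Without Dependence on the Rank

We now prove Theorem 4. We remove a bounded number of sets at a time. Their union will be a common independent set of auxiliary matroids $N_1,\dots,N_k$, while $M_1,\dots,M_k$ measure the density of what remains. In the next two lemmas these are arbitrary loopless matroids on $X$. We call pieces of the $N_i$ *hard* and pieces of the $M_i$ *soft*. A soft piece is *live* until it is released.

We use a relaxation in which each $N_i$ has its own vector $b^i\in P(N_i)$. Define
$$h_e=\Big(\sum_i\frac1{b^i_e}-(k-1)\Big)^{-1},$$
with $h_e=0$ if some $b^i_e=0$. We first show that $h$ can be rounded with little loss, and then find vectors for which $h$ is large.

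### 5.1. Rounding the Relaxation

**Lemma 8.** *Let $0<\delta<1/2$ and $b^i\in P(N_i)$. Suppose that $\mathbf 1-(1-2\delta)h\in\tau P(M_i)$ for all $i$. Then some set $I$, independent in every $N_i$, satisfies $\mathbf 1_{X\setminus I}\in(\tau+1+3k^3/\delta)P(M_i)$ for all $i$.*

*Proof.* Put $s=k-1+\delta$ and $K=3k^3/\delta$. Let
$$T_e=\sum_i1/b^i_e,\qquad H_e=1/(T_e-s),\qquad u_e=1-(1-2\delta)H_e,$$
with $H_e=0$ if some $b^i_e=0$. The vector $u$ is positive and continuous in $b$. Since $H\ge h$, initially $u\in\tau P(M_i)$. Call $e$ *selected* if all its coordinates are $1$, *rejected* if one of them is $0$, and *open* otherwise.

We maintain chain decompositions in which $b^i\in P(C)$ on every hard piece, and every live piece $Q$ satisfies
$$u(Q)<(\tau+1)r(Q),\qquad u(S)\le\frac{u(Q)}{r(Q)}\,r_Q(S)\quad\text{for all }S\subseteq Q.\tag{6}$$
Initially the hard decompositions are trivial, and the soft ones are the principal partitions for $u$. Subject to these conditions, and keeping any fixed coordinates, maximize
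$$\Theta(b)=\sum_{Q\text{ live}}\ln\big((\tau+1)r(Q)-u(Q)\big)-u(X).$$
A maximizer exists by compactness. Then perform one of the following actions, if possible, and maximize again.

- Fix a coordinate that equals $0$ or $1$ and is not yet fixed.
- Split a hard piece at a nontrivial tight set.
- Split a live piece at a nontrivial set that attains equality in (6).
- Release a live piece that has at most $K$ open elements.

These actions preserve the conditions and can occur only finitely often. So we reach a maximizer at which none applies. We show that its set $O$ of open elements is empty. Suppose not.

*First-order conditions.* Let $w_e=-\partial\Theta/\partial u_e>0$. Consider a piece $C$ of $N_i$ in which some open element $e$ has $b^i_e<1$. All constraints for nontrivial subsets are slack, so no coordinate in $C$ equals $1$. We have $b^i(C)=r(C)$, since otherwise we could increase $b^i_e$. Rejected elements have coordinate $0$ in $C$, since otherwise we could shift mass from them to $e$. Hence $C$ has at least two open elements. Mass can be shifted between them in either direction, so $w_fH_f^2/(b^i_f)^2$ is the same for all open $f\in C$. Every other hard piece that meets $O$ is a singleton with coordinate $1$.

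Put $\mu_e=\sqrt{w_e}H_e$. We have shown that in every hard piece $C$ meeting $O$, the ratio $b^i_e/\mu_e$ is constant on $C\cap O$ and $b^i(C\cap O)=r(C)$.

*A second-order estimate.* For $d\in\mathbb R^O$, write $d(C)=d(C\cap O)$ and $\bar d_C=d(C)/r(C)$. For an open element $e$ in a piece $C$ of $N_i$, let
$$\beta^i_e=\frac{b^i_e}{\mu_e}\big(d_e-b^i_e\bar d_C\big),$$
and let $\beta$ be zero elsewhere. This vector sums to zero on each hard piece and vanishes on the singletons. So $b+t\beta$ is feasible for small $|t|$.

Fix $e\in O$ and omit it from the notation. Let $C_1,\dots,C_k$ be its hard pieces, and let $\sigma=\sum_i\bar d_{C_i}$. The coefficient of $t^2$ in $wH(b+t\beta)$ is
$$\mu^2H\Big(\sum_i\frac{\beta^i}{(b^i)^2}\Big)^2-\mu^2\sum_i\frac{(\beta^i)^2}{(b^i)^3}
=\frac{(Td-\sigma)^2}{T-s}-\Big(Td^2-2d\sigma+\sum_ib^i\bar d_{C_i}^{\,2}\Big).$$
The first term on the right is at least $2d(Td-\sigma)-(T-s)d^2$. So the coefficient is at least $sd^2-\sum_ib^i\bar d_{C_i}^{\,2}$. Summing over $O$ and using $r(C)\ge1$, the coefficient of $t^2$ in $\sum_ew_eH_e$ is at least
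$$s\|d\|^2-\sum_Cd(C)^2.\tag{7}$$

*Counting directions.* Every open element shares a hard piece with another open element. For some $i$, at least $|O|/k$ of them do so in $N_i$. We can therefore choose $q\ge|O|/(3k)$ disjoint pairs $\{e,f\}\subseteq O$, each inside a hard piece.

The vectors $(\mathbf 1_e-\mathbf 1_f)/\sqrt2$ are orthonormal, and the positive semidefinite form $\sum_Cd(C)^2$ is at most $k-1$ on each of them. On their span the form has trace at most $(k-1)q$, so at most $(k-1)q/s$ of its eigenvalues are $s$ or larger. Hence (7) is positive definite on a subspace of dimension at least $\delta q/s>\delta|O|/(3k^2)$.

There are at most $k|O|/K=\delta|O|/(3k^2)$ live pieces. So this subspace contains some $d\ne0$ for which every live $u(Q)$ has derivative zero at $t=0$. For this $d$, the coefficient of $t^2$ in $\Theta$ is $1-2\delta$ times the coefficient in $\sum_ew_eH_e$, and is thus positive. This contradicts maximality, so $O=\emptyset$.

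Let $I$ be the set of selected elements. Then $\mathbf 1_I\le b^i\in P(N_i)$ and $\mathbf 1_{X\setminus I}\le u$. Every soft piece $Q$ has been released. At that time $u\in(\tau+1)P(Q)$, and afterwards at most $K$ of its coordinates changed, each by at most $1$. As $Q$ is loopless, finally $u\in(\tau+1+K)P(Q)$. Now apply (P2). □

### 5.2. Solving the Relaxation

Taking every $b^i$ equal to a vector $x$ with small coordinates gives only $h\approx x/k$. To do better, we move $x$ until each element of its support is either large or can be given an extra share in some of its pieces. We use two choices of parameters.

- **(a)** For every $k\ge2$: $\ J=1$, $\ \theta=1$, $\ \gamma=\frac1{4k-3}$, $\ c=\frac12+\frac1{4k-4}$.
- **(b)** For $k\ge k_0$: $\ J=\lceil k^{1/3}\rceil$, $\ \theta=2/k$, $\ \gamma=1/k$, $\ c=C_0k^{-1/3}$.

Here $k_0$ and $C_0$ are large absolute constants. Let $c_k$ be the smaller available value of $c$, and use the corresponding parameters.

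**Lemma 9.** *Let $R>k-1+c_k$. For every sufficiently small $\delta>0$, depending on $k$ and $R$, there is $K'=K'(k,\delta)$ with the following property. Suppose that $x^0\in\bigcap_iP(N_i)$ has coordinates at most $\theta$, and that $\mathbf 1-(1-2\delta)x^0/R\in\tau P(M_i)$ for all $i$. Then there are $b^i\in P(N_i)$ with $\mathbf 1-(1-2\delta)h\in(\tau+K')P(M_i)$ for all $i$.*

*Proof.* We maintain a vector $x\in[0,\theta]^X$, a set $A$ of *active* elements, and *shares* $a^i\in[0,1/J]^X$. Each hard piece $C$ has a *level* $\rho_C$ and is *firm* or *loose*. Both attributes are inherited under splitting. Initially $x=x^0$, $A=X$ and $a^i=0$, all decompositions are trivial, and all hard pieces are firm with level $1$.

Let $\rho^i_e$ be the level of the piece of $N_i$ containing $e$. For active $e$ let $\Delta_e=0$. For inactive $e$ let $\Delta_e$ be the change in $\sum_i\rho^i_e$ since $e$ was deactivated. Put
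$$p_e=(1-2\delta)\frac{x_e}R\Big(1-\frac{\Delta_e}R\Big),\qquad u=\mathbf 1-p.$$
We keep $x\in\rho_CP(C)$ on every hard piece that meets $A$, and $u\in\tau P(Q)$ on every live piece.

Define $f(Y)=\sum_C\min\{1,|C\cap Y|/J\}$, summed over all hard pieces. Let $\omega_e$ be $1$ if $e$ is active, $x_e$ if $e$ is inactive but lies in a hard piece meeting $A$, and $0$ otherwise. Put $K=k(1+4kJ/\delta)/\delta$. While $A\ne\emptyset$, perform the first applicable step.

1. Deactivate an active element with $x_e\in\{0,\theta\}$.
2. Split a hard piece meeting $A$, or a live piece, at a nontrivial tight set.
3. If a firm piece $C$ meets $A$ and $r(C)>2|A\cap C|/\delta$, split it at a set $S\supseteq A\cap C$ that maximizes $x(S)-(1+\delta)r_C(S)$.
4. Declare a firm piece $C$ loose if $0<|A\cap C|<J$.
5. If some nonempty $Y\subseteq A$ has $f(A)-f(A\setminus Y)\ge(1-\delta)|Y|$, take a minimal such $Y$. Assign shares to it as described below, and deactivate it.
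6. Release a live piece $Q$ with $\omega(Q)\le K$.
7. Choose a nonzero $d\in\mathbb R^A$. Move $x$ to $x+td$, and move $\rho_C$ to $\rho_C+t\,d(C)/r(C)$ for each hard piece meeting $A$. Here $d$ must satisfy $d(C)=0$ on firm pieces and must keep $u(Q)$ constant on live pieces. Increase $t$ until Step 1 or 2 applies.

*Step 3.* Firm pieces always have level $1$. Comparing $S$ with $A\cap C$ gives $\delta r_C(S)\le(1+\delta)|A\cap C|$, so $S$ is nontrivial. We still have $x\in P(C|S)$, and maximality gives $x\in(1+\delta)P(C/S)$. The piece $C/S$ has no active elements and never changes again. Thus $x\in(1+\delta)\rho_CP(C)$ on all hard pieces.

A piece has rank at most $2J/\delta$ when it is declared loose. So whenever Step 3 does not apply, every hard piece meeting $A$ satisfies
$$r(C)\le2J|A\cap C|/\delta.\tag{8}$$

*Step 5.* Let $\kappa_C=1-\min\{1,|C\cap(A\setminus Y)|/J\}$. By the minimality of $Y$, every $Z\subseteq Y$ satisfies
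$$\sum_C\min\{\kappa_C,|C\cap Z|/J\}=f((A\setminus Y)\cup Z)-f(A\setminus Y)\ge(1-\delta)|Z|.$$
By the max-flow min-cut theorem, we can give each $e\in Y$ shares $a^i_e\le1/J$ with $\sum_ia^i_e=1-\delta$, using at most $\min\{\kappa_C,|C\cap Y|/J\}$ in each piece $C$. Consequently every step preserves $a^i(C)+\min\{1,|A\cap C|/J\}\le1$. Elements with shares have $x_e>0$ and are not loops of their pieces. Hence $a^i\in P(N_i)$ by (P2).

*The levels.* At all times,
$$|\rho^i_e-1|\le(J-1)\theta.\tag{9}$$
Indeed, $\rho^i_e$ changes only after the piece of $e$ has become loose, and at that time the piece has at most $J-1$ active elements. Each of them contributes its successive increments, while it remains in the piece of $e$, multiplied by the nondecreasing factors $1/r(C)\in(0,1]$. By summation by parts, this contribution has absolute value at most $\theta$.

For both choices of parameters, (9) gives $0<\rho^i_e\le2$ and $|\Delta_e|\le R$. It follows that $0\le p_e\le2x_e$ and $p_e<1$. In particular, soft pieces are loopless.

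*Step 7.* Since Steps 4 and 5 do not apply, the number of firm pieces meeting $A$ is at most $f(A)<(1-\delta)|A|$. By (8), $\omega(X)\le(1+4kJ/\delta)|A|$, so at most $k\omega(X)/K\le\delta|A|$ pieces are live. The change in $u$ is linear in $td$, because $\Delta_e=0$ for active elements and $x_e$ is fixed for the others. A suitable $d$ therefore exists.

The move leaves $\rho_Cr(C)-x(C)$ unchanged and stops when a nontrivial set becomes tight, so it preserves our conditions. Every move is followed by Step 1 or 2, and hence the process terminates.

After a soft piece $Q$ is released, $u_e$ stays constant if $\omega_e$ was $0$ at that time. Otherwise it increases by at most $p_e\le2\omega_e$. Therefore the final vector satisfies
$$u\in(\tau+2K)P(M_i)\quad\text{for all }i.\tag{10}$$

During a move, Step 5 fails for each singleton $Y$, so each active element lies in at most $J-1$ loose pieces. By (9), $\sum_i\rho^i_e\le k+(J-1)^2\theta$ when $e$ is deactivated. At the end we thus have
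$$\sum_i\rho^i_e\le k+(J-1)^2\theta+\Delta_e.\tag{11}$$

*The vectors $b^i$.* Set
$$b^i_e=\frac{(1-\gamma)x_e}{(1+\delta)\rho^i_e}+\gamma a^i_e.$$
This is a convex combination of two points of $P(N_i)$. We claim that
$$x_e/h_e\le R+\Delta_e\qquad\text{whenever }x_e>0.\tag{12}$$
This implies $h_e\ge(x_e/R)(1-\Delta_e/R)$, and hence $\mathbf 1-(1-2\delta)h\le u$. The lemma then follows from (10) with $K'=2K$.

To prove (12), omit $e$ from the notation and put $B_i=(1+\delta)\rho^i/(1-\gamma)$. Then
$$\frac xh=\sum_i\frac{B_ix}{x+\gamma B_ia^i}-(k-1)x,\tag{13}$$
and either $x=\theta$ or $\sum_ia^i=1-\delta$.

*Choice (a).* All levels are $1$ and $\Delta=0$. Let $t=1/(4k-4)$, so that $B_i=(1+\delta)(1+t)$ and $\gamma B_i=(1+\delta)t$. If $x=1$, then (13) is at most $5/4+t+O(k\delta)\le R$. Otherwise, by convexity, (13) is largest when one share equals $1-\delta$. It is then at most
$$(1+t)\Big(k-1+\frac x{x+t}\Big)-\frac x{4t}+O(k\delta)\le k-\frac12+t+O(k\delta),$$
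where we used $\frac x{x+t}-\frac x{4t}\le\frac14$. This is at most $R$ for small $\delta$.

*Choice (b).* Assume $\delta\le k^{-2}$, and let $\xi=kx\le2$. By (9) and (11),
$$B_i=1+O(J/k),\qquad\sum_iB_i\le k+1+\Delta+O(J^2/k).$$
Also $(k-1)x\ge\xi-2/k$. If $\xi=2$, then (13) is at most $k-1+\Delta+O(J^2/k)$. Otherwise the sum in (13) falls short of $\sum_iB_i$ by
$$\sum_i\frac{B_i^2a^i}{\xi+B_ia^i}\ge\frac{1-O(J/k)}{\xi+1/J}\ge\frac1{\xi+1/J}-O(J^2/k).$$
Since $\xi+\frac1{\xi+1/J}\ge2-1/J$, expression (13) is at most $k-1+\Delta+1/J+O(J^2/k)$. Both error terms are $O(k^{-1/3})$, so (12) holds when $C_0$ is large enough. □

### 5.3. Completing the Cover

*Proof of Theorem 4.* Let $R=k-1+c_k+\varepsilon/2$. Choose $\delta<1/4$ small enough for Lemma 9 and for $R/(1-4\delta)\le R+\varepsilon/2$. Let $L$ be a power of two with $\delta L/R\ge K'+2+3k^3/\delta$. Suppose that the current instance has largest cover number $\alpha\ge\alpha_0$, where $\alpha_0$ is large in terms of $k$, $\delta$ and $L$.

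Apply Lemma 5 with $y=\frac12\mathbf 1$, listing each piece of the principal partitions for both $y$ and $\mathbf 1-y$. This divides $X$ into two sets, each with cover number at most $\lceil\alpha/2\rceil+2k$ in every $M_i$. Repeating the division gives a partition $X_1,\dots,X_L$ whose parts have cover number at most $\alpha/L+4k+1$ in every $M_i$.

Let $N_i=\bigoplus_lM_i|X_l$, and let every coordinate of $x^0$ equal $1/(\alpha/L+4k+1)$. Then $x^0\in P(N_i)$. For $\alpha\ge\alpha_0$ its coordinates lie between $(1-\delta)L/\alpha$ and $\theta$. So Lemma 9 applies with $\tau=\alpha-(1-3\delta)L/R$.

Lemma 8 and (P1) now give a set $I$, independent in every $N_i$, such that $X\setminus I$ has cover number at most $\alpha-(1-4\delta)L/R$ in every $M_i$. The $L$ sets $I\cap X_l$ are independent in every $M_i$.

Remove these sets and repeat until the largest cover number is below $\alpha_0$. This uses at most $R\alpha^*/(1-4\delta)$ sets. Theorem 1 covers the remainder with at most $k\alpha_0$ more. □

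## 6. Applications

We revisit three problems that are modeled as matroid intersection covers in [17]. In each case the new ratio holds under the lower bound on OPT in Corollary 3.

1. Edge coloring a $k$-partite hypergraph involves $k$ partition matroids. The ratio $k$ of [17] becomes $k-1+\varepsilon$.
2. Partitioning a directed graph into branchings with out-degree and color bounds involves four matroids. The ratio is $5$ in [17] and $4$ by Theorem 1, and it becomes $3+\varepsilon$.
3. Connecting common sources to sinks simultaneously in $k$ networks involves $k$ gammoids. The ratio is $k18^k$ in [17] and $k$ by Theorem 1, and it becomes $k-1+\varepsilon$.

## 7. Conclusion and Open Problems

For arbitrary matroids, the coefficient $k-1$ is asymptotically attainable in polynomial time when $\alpha^*$ is large compared with $k^4\log(kr^*)$. Without a condition on the rank, we reach it only up to $c_k$. We leave the following questions.

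- Does Theorem 4 hold with $c_k=0$ for every $k$?
- Can the nonconcave maximization in Lemma 8 be replaced by a polynomial-time procedure?
- Is $\mathrm{OPT}\le(k-1)\alpha^*+O_k(1)$, as the conjecture of [4] predicts?

## References

[1] M. Adamczyk, S. Arndt, B. Moseley, K. Pruhs, and M. Zlatin. Matroid contention resolution with concentration. arXiv:2607.09268, 2026.

[2] R. Aharoni and E. Berger. The intersection of a matroid and a simplicial complex. *Transactions of the American Mathematical Society*, 358(11):4895–4917, 2006.

[3] R. Aharoni, E. Berger, H. Guo, and D. Kotlar. Coloring, list coloring, and fractional coloring in intersections of matroids. *Combinatorica*, 45:46, 2025.

[4] R. Aharoni, E. Berger, A. Joó, D. Kotlar, and R. Ziv. The chromatic number of the intersection of matroids. arXiv:2612.35205, 2026.

[5] N. Alon and J. H. Kim. On the degree, size, and chromatic index of a uniform hypergraph. *Journal of Combinatorial Theory, Series A*, 77, 1997.

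[6] G. Anegg, H. Angelidakis, and R. Zenklusen. Simpler and stronger approaches for non-uniform hypergraph matching and the Füredi, Kahn, and Seymour conjecture. In *Symposium on Simplicity in Algorithms*, 2021.

[7] S. Arndt, J. Geelen, and C. Swamy. Improved guarantees for matroid-intersection coloring using tensor products. arXiv:2612.37264, 2026.

[8] S. Arndt, B. Moseley, K. Pruhs, C. Swamy, and M. Zlatin. Approximation algorithms for matroid-intersection coloring with applications to Rota's basis conjecture. arXiv:2604.03735, 2026.

[9] S. Arndt, B. Moseley, K. Pruhs, and M. Zlatin. Efficiently coloring the intersection of a general matroid and combinatorial matroids. arXiv:2508.19473, 2025.

[10] J. Beck and T. Fiala. "Integer-making" theorems. *Discrete Applied Mathematics*, 3, 1981.

[11] K. Bérczi, K. Chandrasekaran, C. Chekuri, S. Liu, and R. Ravi. A simple polynomial-time list coloring algorithm for the intersection of matroids. arXiv:2612.48690.

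[12] Y. H. Chan and L. C. Lau. On linear and semidefinite programming relaxations for hypergraph matching. *Mathematical Programming*, 135, 2012.

[13] Y. Cong and Y. Zhao. Integrality-gap bounds for weighted matchoids and matroid intersection. arXiv:2609.21477, 2026.

[14] S. Fujishige. Theory of principal partitions revisited. In *Research Trends in Combinatorial Optimization*. Springer, 2009.

[15] Z. Füredi. Maximum degree and fractional matchings in uniform hypergraphs. *Combinatorica*, 1, 1981.

[16] P. Garg, L. Jordan, and O. Svensson. Semi-streaming algorithms for submodular matroid intersection. In *Conference on Integer Programming and Combinatorial Optimization*, 2021.

[17] S. Im, B. Moseley, and K. Pruhs. The matroid intersection cover problem. *Operations Research Letters*, 49, 2021.

[18] A. Linhares, N. Olver, C. Swamy, and R. Zenklusen. Approximate multi-matroid intersection via iterative refinement. *Mathematical Programming*, 183, 2020.

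[19] S. A. Plotkin, D. B. Shmoys, and É. Tardos. Fast approximation algorithms for fractional packing and covering problems. *Mathematics of Operations Research*, 20, 1995.

[20] C. Qiao, Z. Lu, and H. Song. The proof of the Alon–Kim conjecture. arXiv:2611.13698, 2026.

[21] A. Schrijver. *Combinatorial Optimization: Polyhedra and Efficiency*. Springer, 2003.
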